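# Sharp Filter Counts for the Discriminability of Single-Layer Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable graph filters resolve only the $K$ lowest of the $N$ frequencies of a graph. Pfrommer, Gama and Ribeiro studied how a pointwise nonlinearity reduces the resulting set of nondiscriminable signals, and asked how this depends on the number of filters. We prove that, for the Laplacian of any connected graph with almost any edge weights and $K\ge2$, almost every bank of more than $2N/K$ filters followed by $\tanh$ discriminates **all** pairs of signals. On graphs with a Hamiltonian path this count is optimal up to an additive constant, among all stable banks of their model and all piecewise smooth nonlinearities. For arbitrary support matrices, we characterize exactly the pairs that remain nondiscriminable. We also determine, to within one, the number of filters needed to identify almost every signal.

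## 1. Introduction

Measurements collected on a network can be treated as a signal on the nodes of a graph and processed with graph filters [2]. A graph neural network (GNN) composes such filters with a pointwise nonlinearity. Filters that tolerate perturbations of the graph must be nearly flat at high frequencies, so they cannot resolve those frequencies. The usual explanation for the advantage of GNNs is that the nonlinearity moves high-frequency information to low frequencies [3, 4, 5].

Pfrommer, Gama and Ribeiro [1] formalized this by calling two signals nondiscriminable when their outputs agree on the $K$ lowest frequencies. Their Theorem 1 says that a single-layer GNN containing a low-pass filter discriminates every pair that the linear bank does. Their Theorem 2 describes the remaining pairs by a condition on secants, and their Corollary 2 says that $\tanh$ discriminates some additional pairs. They left open the role of the number of filters.

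The best general tool we know for that question is the finite witness theorem of Amir et al. [8], which is related to earlier results of Sontag [6] and of Dym and Gortler [7]. It implies that $2N+1$ generic filters discriminate as well as the whole family from which they are drawn. That argument counts one equation per filter, although each filter has $K$ observable outputs. A factor of two is known to be needed in a different problem, the probing of sine networks [9]. In the present problem, dimension counting gives only the lower bound $N/K$.

In this paper we close the gap between $N/K$ and $2N+1$. First, we give an exact characterization of the nondiscriminable pairs on every graph (Theorem 1). It replaces the secant condition of [1], which turns out not to be necessary. Our main result is that more than $2N/K$ filters discriminate all pairs on every connected graph with generic weights (Theorem 2). We then prove matching lower bounds (Theorem 3) and show that about half as many filters identify almost every signal (Theorem 4). The upper bounds for all pairs use Ax's theorem [10] in the manner of Bays, Kirby and Wilkie [11]. The matching lower bounds use the Borsuk–Ulam theorem.

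Section 2 fixes the architecture, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Graph Neural Networks

Let $S\in\mathbb R^{N\times N}$ be a symmetric support matrix, with orthonormal eigenvectors $v_1,\dots,v_N$ and eigenvalues ordered by absolute value. A filter with frequency response $h$ is $H=\sum_k h(\lambda_k)v_kv_k^{\mathsf T}$. A bank of $F$ filters and a pointwise nonlinearity $\sigma$ define the single-layer GNN
$$\Phi(x)=\{\sigma(H^fx)\}_{f=1}^F .$$

Stability is governed by the integral Lipschitz constant of $h$ [3], the least $C$ such that $|h(\lambda)-h(\mu)|\,|\lambda+\mu|/2\le C|\lambda-\mu|$ for all $\lambda,\mu$. As in [1], fix $1\le K<N$ and a cutoff with $|\lambda_K|<\lambda_C<|\lambda_{K+1}|$, and model stable filters as constant beyond the cutoff.

**Definition 1.** A filter is *flat* if $h(\lambda_{K+1})=\dots=h(\lambda_N)$. It is *low-pass* if this common value is zero and $h(\lambda_k)\ne0$ for all $k\le K$.

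To parametrize flat filters, partition $\{1,\dots,N\}$ into $q$ *bands*, keeping equal eigenvalues together and placing every $k>K$ in the last band. Let $\Pi_1,\dots,\Pi_q$ be the corresponding spectral projectors, and let $\kappa\le K$ be the number of indices outside the last band. Set
$$H_\theta=\theta_1\Pi_1+\dots+\theta_q\Pi_q,\qquad\theta\in\mathbb R^q. \tag{1}$$
The finest partition gives all flat filters. The coarsest gives the pure gains $\theta I$, for which $\kappa=0$ and $C=0$.

"Almost every" refers to Lebesgue measure, and is compatible with any stability requirement. Indeed, the response of (1) extends to a piecewise linear $h$ that takes a single value for $|\lambda|\ge\lambda_C$. Its integral Lipschitz constant is at most $\lambda_C\operatorname{Lip}(h)+\sup|h|$, which is below any prescribed $C>0$ for an open set of $\theta$.

## 3. Discriminability

We recall the notion of discriminability of [1] (Sec. 3.1) and then determine how many filters are needed to achieve it (Sec. 3.2).

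### 3.1. Notion of discriminability

Let $V_K=[v_1,\dots,v_K]$, with rows $u_1,\dots,u_N\in\mathbb R^K$. Let $W=\operatorname{Nul}(V_K^{\mathsf T})$ be the space of high-frequency signals. The nondiscriminable pairs of the linear bank and of the GNN are
$$\mathcal D_{\mathcal H}=\{(x,y):x-y\in W\},\qquad
\mathcal D_\Phi=\{(x,y):\sigma(H^fx)-\sigma(H^fy)\in W\ \text{ for all } f\}.$$
We call $\Phi$ *fully discriminative* if $\mathcal D_\Phi$ contains only the pairs $(x,x)$.

The *profile* of $x$ at node $i$ is $r_i(x)=([\Pi_1x]_i,\dots,[\Pi_qx]_i)$. For $r\in\mathbb R^q\setminus\{0\}$, the *signed level set* $s_r(x)\in\{0,\pm1\}^N$ equals $1$ where $r_i(x)=r$, equals $-1$ where $r_i(x)=-r$, and vanishes elsewhere. Define
$$\mathcal D_\star=\{(x,y):s_r(x)-s_r(y)\in W\ \text{ for all } r\ne0\}. \tag{2}$$

Finally, let $\gamma$ be the least number of nonzero entries of a nonzero signal in $W$. Thus any $\gamma-1$ of the rows $u_i$ are linearly independent, and $\gamma\le K+1$.

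### 3.2. Number of filters needed for discrimination

The first result holds on every graph.

**Theorem 1.** *Let $S$ be any symmetric support matrix and $\sigma=\tanh$. Let $H^1$ be low-pass and $H^f=H_{\theta^f}$ for $2\le f\le F$. Then $\mathcal D_\star\subseteq\mathcal D_\Phi\subseteq\mathcal D_{\mathcal H}$. If*
$$F\ge2\lfloor 2N/\gamma\rfloor+\kappa+4, \tag{3}$$
*then $\mathcal D_\Phi=\mathcal D_\star$ for almost every $(\theta^2,\dots,\theta^F)$.*

*Proof.* See Appendix. ∎

The inclusion $\mathcal D_\Phi\subseteq\mathcal D_{\mathcal H}$ is [1, Thm. 1]. The equality says that the GNN confuses two signals exactly when the linear bank confuses all their signed level sets. One bank achieves this for all pairs at once. If $W$ has no nonzero vector with entries in $\{0,\pm1,\pm2\}$, that bank is fully discriminative. For pure gains and $\gamma=K+1$, the count (3) is about $4N/(K+1)$. For $\gamma\le2$ it does not improve on [8].

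On generically weighted graphs the count can be halved, and neither the term $\kappa$ nor the low-pass filter is needed.

**Theorem 2.** *Let $\mathcal G$ be any connected graph, $2\le K<N$, and $\sigma=\tanh$. For almost every choice of positive edge weights, with $S$ the Laplacian, almost every bank of*
$$F>2N/K$$
*filters of the form (1) is fully discriminative. The same holds for almost every bank of $F>2N/K$ polynomial filters $\sum_{j=1}^q\theta_jS^{j-1}$, for any fixed $q\ge1$.*

*Proof.* See Appendix. ∎

Where [1, Cor. 2] removes some pairs from $\mathcal D_{\mathcal H}$, Theorem 2 removes every pair of distinct signals. The graph may be as sparse as a tree. For flat filters the condition $K\ge2$ is necessary: when $K=1$, a zero-mean signal is confused with all its permutations.

The next result shows that neither count can be lowered by more than an additive constant, even by designing the filters and the nonlinearity. Call $\sigma$ *piecewise smooth* if it is $C^\infty$ on a dense open subset of $\mathbb R$.

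**Theorem 3.** *In each of the following cases, no bank of $F$ flat filters with a piecewise smooth nonlinearity is fully discriminative.*

*(a) $S$ is the Laplacian of a graph with a Hamiltonian path, the edge weights lie outside a null set, $K\ge2$, and $F<2\lfloor N/K\rfloor-4$.*

*(b) $K$ is odd, $F<2\lfloor 2N/(K+1)\rfloor-6$, and $S$ is a suitable matrix depending only on $N$ and $K$. For this matrix, $\gamma=K+1$ and $\mathcal D_\star$ contains only the pairs $(x,x)$.*

*Proof.* See Appendix. ∎

Part (b) shows that the term $4N/\gamma$ in (3) is sharp. Part (a) and Theorem 2 together give the threshold.

**Corollary 1.** *For $K\ge 2$ and the Laplacian of almost every weighting of a graph with a Hamiltonian path, the least number $F^\star$ of flat filters in a fully discriminative GNN with a piecewise smooth nonlinearity satisfies*
$$2\lfloor N/K\rfloor-4\le F^\star\le\lfloor 2N/K\rfloor+1 .$$

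Fewer filters suffice if a null set of signals may be ignored. Say that $\Phi$ *identifies* $x$ if $(x,y)\in\mathcal D_\Phi$ implies $y=x$. Let $\chi$ be the least number of linearly independent sets into which $u_1,\dots,u_N$ can be partitioned. Equivalently, $\chi$ is the least number of $K$-node sampling sets for bandlimited signals that cover the graph.

**Theorem 4.** *Take $S$, $\sigma$ and the filters as in Theorem 1, and assume $\gamma\ge3$. If $F\ge\chi+1$, almost every bank identifies almost every signal. If $F<\chi$, then for every bank almost every signal is confused with a continuum of others.*

*Proof.* See Appendix. ∎

When $\gamma=K+1$ we have $\chi=\lceil N/K\rceil$. A similar factor of two separates almost all signals from all signals in real phase retrieval [16].

To summarize, in the settings above and up to additive constants, the number of filters needed is (i) $N/K$ for almost all signals, (ii) $2N/K$ for all signals under generic weights, and (iii) $4N/(K+1)$ for all signals in the worst case with $\gamma=K+1$.

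## 4. Examples

The following examples are exact and involve no simulation.

**The secant condition.** Theorem 2 of [1] asserts that a pair in $\mathcal D_{\mathcal H}$ lies in $\mathcal D_\Phi$ if and only if, for each filter with nonzero high-frequency gain, the secants of $\sigma$ agree at all nodes. The "only if" part fails. Take a connected Laplacian with $N=4$ and $K=1$, and let $x=(1,-1,2,-2)$ and $y=0$. A flat filter with gain $a$ sends $x$ to $ax$, and $\tanh(ax)$ has zero sum. Hence $(x,y)\in\mathcal D_\Phi$ for every flat bank, as (2) predicts. Yet for $a\neq0$ the secants $\tanh(a)/a$ and $\tanh(2a)/(2a)$ differ. We do not use that theorem.

**An unweighted graph.** Take the Laplacian of a cycle of prime length $N$, and an odd $K\ge3$. A nonzero trigonometric polynomial of degree at most $(K-1)/2$ has at most $K-1$ zeros, so $\gamma=K+1$. An integer vector in $W$ is constant, by irreducibility of the cyclotomic polynomial, and has zero sum, so it vanishes. By Theorem 1, one low-pass filter and $2\lfloor 2N/(K+1)\rfloor+3$ generic gains are fully discriminative.

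**The sizes used in [1].** The experiments there take $N=50$, $K=10$ and $32$ filters with three taps. For generic weights on any connected graph of that size, Theorem 2 shows that $11$ generic filters of this kind are fully discriminative. The finite witness count is $101$.

## 5. Conclusions

We have shown that a stable single-layer GNN can keep the whole input in its $K$ lowest frequencies, and that $2N/K+O(1)$ is the optimal number of filters for generically weighted graphs in the worst case over connected topologies.

The results concern exact discrimination and give no noise margin. A Lipschitz inverse is impossible, since the derivative of the low-frequency output at the origin annihilates $W$. It remains open whether Theorem 3(a) holds without a Hamiltonian path, and which other nonlinearities satisfy Theorem 2.

## Appendix

### A. Preliminaries

Parts (a) and (c) of the first lemma are classical; see [17] and [18, 1].

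**Lemma 1.** *(a) The functions $\theta\mapsto\tanh(\theta^{\mathsf T}r)$, for nonzero vectors $r$ that are distinct up to sign, are linearly independent.*

*(b) $(x,y)\in\mathcal D_\star$ if and only if $\tanh(H_\theta x)-\tanh(H_\theta y)\in W$ for all $\theta$. The set $\mathcal D_\star$ is closed and contained in $\mathcal D_{\mathcal H}$.*

*(c) For low-pass $H$, we have $\tanh(Hx)-\tanh(Hy)\in W$ if and only if $x-y\in W$.*

*Proof.* (a) Restrict a relation to a line on which the slopes are nonzero and distinct in absolute value, and continue it to $\mathbb C$. The term with the largest absolute slope has a pole nearer to $0$ than any other term, so its coefficient vanishes. Repeat.

(b) For every odd function $\varphi$,
$$\varphi(H_\theta x)=\tfrac12\sum_{r\ne0}\varphi(\theta^{\mathsf T}r)\,s_r(x).$$
Taking $\varphi=\tanh$ and using (a) gives the equivalence, and hence closedness. Taking $\varphi(t)=t$ and $H_\theta=I$ gives the inclusion.

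(c) The vector $Hx-Hy$ is orthogonal to $W$. Its inner product with $\tanh(Hx)-\tanh(Hy)$ is positive unless $Hx=Hy$, and $\operatorname{Nul}(H)=W$. ∎

**Lemma 2.** *Let $X$ be the common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^m\times\mathbb R^{m'}$. If its projection to $\mathbb R^m$ is not null, then $X$ contains the graph of an analytic map on a connected open set $\Omega\subset\mathbb R^m$.*

*Proof.* The set $X$ is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them. Apply the implicit function theorem. ∎

Thus, if an upper bound fails, some nondiscriminable pair depends analytically on the parameters. Write $\pi$ for the coordinates on $\Omega$ and $|\pi|$ for their number. Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on $\Omega$, and let $\operatorname{td}$ denote transcendence degree. We use the following case of [10, Thm. 3].

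**Ax's theorem.** *If analytic functions $g_1,\dots,g_m$ on $\Omega$ are $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{td}(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m}/\mathbb C)\ge m+\operatorname{rank}(\partial g_i/\partial\pi_j).$$

We also use the following observation.

$(\ast)$ Suppose that $e^{t_1},\dots,e^{t_d}\in\mathcal M$ are algebraically independent over $\mathbb C$. Then a linear relation with constant coefficients among functions $\tanh(\beta_l+m_l^{\mathsf T}t)$, where $\beta_l\in\mathbb R$ and $m_l\in\mathbb Z^d$, remains true for every $t\in\mathbb R^d$. This is because it is a rational relation among the $e^{t_j}$.

For a finite-dimensional $\mathbb Q$-space $A$ of analytic functions, define its *defect*
$$c(A)=\dim_{\mathbb Q}A-\operatorname{td}(e^A/\mathbb C(\pi)).$$
The next lemma shows that the defects produced by different filters add up to at most the number of unknowns. Its first step is a version of [11, Thm. 1.3], which we reprove for completeness.

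**Lemma 3.** *Let $\pi=(w,\theta^1,\dots,\theta^n)$, where $w$ may be absent. Let $\mathbb F_0\subset\mathcal M$ be an algebraic extension of $\mathbb Q(w)$ that is linearly disjoint from $\mathbb C$ over $\mathbb Q$, and put $\mathbb F_f=\mathbb F_0(\theta^1,\dots,\theta^f)$. Let $E\subset\mathcal M$ be a finite-dimensional $\mathbb F_0$-space, and let $\ell_f$ be the dimension of its $\mathbb F_f$-span. If $B_f\subset\sum_j\theta^f_jE$ are finite-dimensional $\mathbb Q$-spaces of analytic functions, then*
$$\sum_{f=1}^n c(B_f)\le\ell_1\le\ell_0 .$$

*Proof.* Let $\ell(A)$ be the dimension of the $\mathbb F_n$-span of $A$. We first show that
$$c(A)\le\ell(A). \tag{4}$$
Put $d=\dim_{\mathbb Q} A$ and $d_0=\dim_{\mathbb Q}(A\cap\mathbb C)$. Choose $d-d_0$ elements of $A$ independent modulo constants. Add $j$ coordinates to obtain a basis of $A+\sum_i\mathbb Q\pi_i$ modulo constants. Its Jacobian has rank $|\pi|$, so Ax's theorem gives transcendence degree at least $d-d_0+j+|\pi|$. Removing the exponentials of the $j$ coordinates and working over $\mathbb C(\pi)$ leaves
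$$\operatorname{td}(A,e^A/\mathbb C(\pi))\ge d-d_0 .$$
The $\theta^f_j$ are algebraically independent over $\mathbb C\mathbb F_0$, so $\mathbb F_n$ is also linearly disjoint from $\mathbb C$. Hence the $\mathbb F_n$-span of $A$ has a basis containing $d_0$ constants. Since $\mathbb F_n$ is algebraic over $\mathbb Q(\pi)$, this gives $\operatorname{td}(A/\mathbb C(\pi))\le\ell(A)-d_0$. Subtracting proves (4).

Let $A_f=B_1+\dots+B_f$. We next show that
$$\ell(A_{f-1}\cap B_f)\le\ell_{f-1}-\ell_f . \tag{5}$$
Let $b$ be a column of $\rho$ elements of $A_{f-1}\cap B_f$ that are independent over $\mathbb F_n$. Let $g$ be a column forming a basis of the $\mathbb F_{f-1}$-span of $E$. Membership in $A_{f-1}$ and in $B_f$ gives
$$b=M_0\,g=M_1(\theta^f)\,g .$$
Here $M_0$ has entries in $\mathbb F_{f-1}$, and the entries of $M_1$ are linear forms in $\theta^f$ over $\mathbb F_{f-1}$. Independence of $b$ forces $M_1$ to have a nonzero $\rho\times\rho$ minor. That minor is the top-degree part of the corresponding minor of $M_1-M_0$. So $(M_1-M_0)g=0$ consists of $\rho$ independent relations over $\mathbb F_f$, which proves (5).

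Submodularity of transcendence degree gives $c(A)+c(B)\le c(A+B)+c(A\cap B)$. Iterating, and using (4) and (5),
$$\sum_{f=1}^nc(B_f)\le c(A_n)+\sum_{f=2}^nc(A_{f-1}\cap B_f)\le\ell_n+\sum_{f=2}^n(\ell_{f-1}-\ell_f)=\ell_1 .\qquad∎$$

### B. Arbitrary support matrices

We bound the defect of one filter from below by counting poles. Put $\tau(\xi)=(\xi-1)/(\xi+1)$, so that $\tanh t=\tau(e^{2t})$.

**Lemma 4.** *Let $T$ be a set of nodes. Let $L$ be a field generated over $\mathbb C$ by elements $\xi_i,\eta_i\notin\{0,-1\}$, $i\in T$. Suppose that the elements $\Delta_i=\tau(\xi_i)-\tau(\eta_i)$ are all nonzero and that $\sum_{i\in T}\Delta_iu_i=0$. Put $e=\operatorname{td}(L/\mathbb C)$. If the multiplicative group $\Gamma$ generated by the $\xi_i,\eta_i$ has rank at most $e+c$ modulo $\mathbb C^\times$, then*
$$e\le(c+1)\lfloor2N/\gamma\rfloor+c .$$

*Proof.* Call the members of the list $(\xi_i,\eta_i)_{i\in T}$ generators; there are at most $2N$. Let $k$ be generated over $\mathbb C$ by some of them. Let $\bar k$ be its algebraic closure in $L$, and put $e_k=\operatorname{td}(L/k)$. The field $k$ contains $e-e_k$ algebraically independent generators, so
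$$\Gamma\text{ has rank at most }e_k+c\text{ modulo }\bar k^\times. \tag{6}$$
We enlarge $k$ in steps, starting from $\mathbb C$.

Suppose that some $\Delta_i\notin\bar k$. Complete it to a transcendence basis of $L/k$ with generators $\omega_1,\dots,\omega_{e_k-1}$. Take a valuation $\nu$ of $L$ that is trivial on $k'=k(\omega_1,\dots,\omega_{e_k-1})$ and has $\nu(\Delta_i)<0$. It is also trivial on elements algebraic over $k'$.

Divide $\sum_j\Delta_ju_j=0$ by a $\Delta_j$ of least valuation and pass to the residue field. This gives a nontrivial relation among the $u_j$, so at least $\gamma$ of the $\Delta_j$ have negative valuation. Hence the list $J$ of generators $\omega$ with $\nu(\omega+1)>0$ has at least $\gamma$ members. None of them lies in $\bar k$.

Choose $\rho=\operatorname{td}(k(J)/k)$ members of $J$ that are algebraically independent over $k$. A monomial in them has residue $\pm1$. If it is algebraic over $k'$, it therefore equals $\pm1$, and its exponents vanish. So these $\rho$ elements and $\omega_1,\dots,\omega_{e_k-1}$ are multiplicatively independent modulo $\bar k^\times$. By (6), $\rho\le c+1$. Replace $k$ by $k(J)$.

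Each step adds at least $\gamma$ generators. The process therefore stops with all $\Delta_i\in\bar k$ and $\operatorname{td}(k/\mathbb C)\le(c+1)\lfloor2N/\gamma\rfloor$.

Now $L$ is generated over $\bar k$ by the $\tau_i=\tau(\xi_i)$. Choose $e_k$ of them that are algebraically independent over $\bar k$. For these indices,
$$\xi_i=\frac{1+\tau_i}{1-\tau_i},\qquad\eta_i=\frac{1+\tau_i-\Delta_i}{1-\tau_i+\Delta_i}.$$
Since $\Delta_i\ne0$, the sets $\{-1,1\}$ and $\{\Delta_i-1,\Delta_i+1\}$ differ. By unique factorization, these $2e_k$ elements are multiplicatively independent modulo $\bar k^\times$. Then (6) gives $e_k\le c$, and the bound follows. ∎

*Proof of Theorem 1.* The inclusions follow from Lemma 1. Suppose that equality fails for a non-null set of banks. Lemma 2 gives a pair $(x,y)\in\mathcal D_\Phi\setminus\mathcal D_\star$ depending analytically on $(\theta^2,\dots,\theta^F)$.

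We first freeze the low bands. Since $x-y\in W$, the vector $x_0=(I-\Pi_q)x$ equals $(I-\Pi_q)y$, and it ranges in a space of dimension $\kappa$. Near a point where its derivative has maximal rank, a level set of $x_0$ is a graph expressing at most $\kappa$ coordinates in terms of the others. Restrict to this level set. Discard the filters to which those coordinates belong, and freeze their free coordinates. There remain $n\ge F-1-\kappa$ filters with freely varying parameters, and $x_0$ is constant.

Write $\theta^f=(h^f,a_f)\in\mathbb R^{q-1}\times\mathbb R$. Put $z=\Pi_qx$, $z'=\Pi_qy$ and $\beta(h)=\sum_{j<q}h_j\Pi_jx_0$. For a set $T$ of nodes, define
$$G_T(h,\zeta,\zeta')=\sum_{i\in T}u_i\big[\tanh(\beta_i(h)+\zeta_i)-\tanh(\beta_i(h)+\zeta'_i)\big].$$
There are countably many pairs $(T,R)$ with $R$ a rational subspace of $\mathbb R^T\times\mathbb R^T$. For each, the set of $h$ such that $G_T(h,\cdot)$ vanishes on $R$ is either everything or null, by analyticity. Freeze each $h^f$ outside all these null sets. The remaining coordinates are the $n$ gains $a_f$.

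Let $T=\{i:z_i\not\equiv z_i'\}$, which is nonempty. Let $E$ be the $\mathbb Q$-span of the $z_i,z_i'$ with $i\in T$, and let $d=\dim E\ge1$. Write $(z_T,z'_T)=Mt$, where $t$ is a basis of $E$ and $M$ is an integer matrix. For each remaining filter, $G_T(h^f,a_fMt)=0$. Put
$$c_f=d-\operatorname{td}(e^{a_fE}/\mathbb C).$$

If $c_f=0$, then $G_T(h^f,\cdot)$ vanishes on $M\mathbb R^d$ by $(\ast)$. By the choice of $h^f$, so does $G_T(h,\cdot)$ for every $h$. Lemma 1(b) then gives $(x,y)\in\mathcal D_\star$, which is excluded. So $c_f\ge1$.

Apply Lemma 4 to $\xi_i=e^{2(\beta_i(h^f)+a_fz_i)}$ and $\eta_i=e^{2(\beta_i(h^f)+a_fz_i')}$, with $e=d-c_f$ and $c=c_f$. Writing $s=\lfloor2N/\gamma\rfloor$, we obtain
$$d\le(c_f+1)s+2c_f\le(2s+2)c_f .$$
Lemma 3, with $\mathbb F_0=\mathbb Q$ and $B_f=a_fE$, gives $\sum_fc_f\le\sum_fc(B_f)\le d$. Hence $n\le2s+2$ and $F\le2s+\kappa+3$, contradicting (3). ∎

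### C. Generically weighted graphs

Let $S(w)$ be the Laplacian of a connected graph, with one indeterminate weight per edge. The use of Galois groups to control eigenvector minors is taken from Emmrich [12]. The last assertion of the next lemma is also proved in [13].

**Lemma 5.** *(a) The polynomial $\phi(\lambda)=\det(\lambda I-S(w))/\lambda$ is separable, and its Galois group over $\mathbb C(w)$ is the full symmetric group.*

*(b) Let $\psi$ be a polynomial on $N\times N$ matrices. Suppose that $\psi$ is nonzero at the spectral projector of $m$ simple nonzero eigenvalues of $S(w^0)$, for some real $w^0$ with arbitrary signs or zeros. Then, for almost every $w$, $\psi$ is nonzero at the spectral projector of any $m$ nonzero eigenvalues.*

*(c) For almost every positive $w$, the spectrum is simple, $\gamma=K+1$, and each of $v_2,\dots,v_N$ has pairwise distinct entries.*

*Proof.* (a) Connectedness gives $\phi(0)\ne0$. We use induction on $N$, the case $N=2$ being trivial. Choose a vertex whose removal leaves the graph connected, and set its edge weights to zero. Then $\phi$ becomes $\lambda\tilde\phi$, where $\tilde\phi$ is the polynomial of the smaller graph. This is separable, so $\phi$ is too.

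The Galois group of a separable specialization embeds in the original group as a permutation group [19, Ch. VII, §2]. The group of $\phi$ thus contains the full stabilizer of one root. It is the full symmetric group unless that root lies in $\mathbb C(w)$.

Such a root is a polynomial, since $\phi$ is monic, and it is $O(\|w\|)$. It is therefore a nonzero linear form $\sum_e\alpha_ew_e$. A single unit edge has eigenvalues $0,2$, so each $\alpha_e\in\{0,2\}$. Take $e$ with $\alpha_e=2$ and an adjacent edge $e'$. Two adjacent unit edges have eigenvalues $0,1,3$, whereas $\alpha_e+\alpha_{e'}\in\{2,4\}$. This is a contradiction.

(b) Perturb $w^0$ so that the whole spectrum is simple. The values of $\psi$ at the projectors of the various $m$-sets of nonzero eigenvalues belong to the splitting field of $\phi$, and are conjugate by (a). One of them is nonzero, so their product is a nonzero rational function of $w$.

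(c) Simplicity follows from (a). Fix $w^0$ with simple spectrum and a set $T$ of $K$ nodes. The rows $T$ of the eigenvector matrix have rank $K$, and their first column is nonzero. So some invertible $K\times K$ submatrix contains that column. Applying (b) with $m=K-1$ to $\psi(X)=\det(\mathbf1\mathbf1^{\mathsf T}/N+X)_{T,T}$ shows that the $u_i$, $i\in T$, are independent for almost every $w$. For the last assertion, take $m=1$ and $\psi(X)=b^{\mathsf T}Xb$, where $b$ is a difference of two coordinate vectors. ∎

Now let the edge weights $w$ be among the coordinates of $\Omega$, and assume that they are positive with simple spectrum throughout $\Omega$. The next lemma says that a prescribed high-frequency signal imposes at least $K-1$ conditions on the weights. It is in the spirit of Friedland's finiteness theorem for inverse eigenvalue problems [14].

**Lemma 6.** *If $\Delta\not\equiv0$ is an analytic vector on $\Omega$ with $V_K^{\mathsf T}\Delta=0$, then $\operatorname{td}(w/\mathbb C(\Delta))\le|w|-(K-1)$.*

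*Proof.* Choose a spanning tree, with weights $w_1,\dots,w_{N-1}$ and signed incidence vectors $b_1,\dots,b_{N-1}$. Then $S=S_0+\sum_jw_jb_jb_j^{\mathsf T}$, where $S_0$ involves only the other weights. Let $k$ be the algebraic closure in $\mathcal M$ of the field generated over $\mathbb C(\Delta)$ by those other weights and by $\lambda_{K+1},\dots,\lambda_N$. Then
$$\operatorname{td}(k/\mathbb C(\Delta))\le|w|-(N-1)+(N-K).$$
It therefore suffices to show that every $w_j\in k$. Put $P(z)=\prod_{l>K}(z-\lambda_l)\in k[z]$.

*Claim: if $g\in k^N$, $P(S)g=0$ and $b_j^{\mathsf T}g\ne0$, then $w_j\in k$.*

Suppose not. Take a valuation $\nu$ of $\mathcal M$, trivial on $k$, with $\nu(w_j)<0$, and let $\mathfrak m$ be its maximal ideal. Put $B=[b_1,\dots,b_{N-1},\mathbf1]$ and $M=(B^{\mathsf T}B)^{-1}$. Then
$$zI-S=B\,Y(z)\,B^{\mathsf T},\qquad Y(z)=zM-A-\operatorname{diag}(w_1,\dots,w_{N-1},0),$$
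where $A$ has entries in $k$.

Let $Z=\{i<N:\nu(w_i)<0\}$. Let $D$ be diagonal, with entries $w_i$ on $Z$ and $1$ elsewhere. The matrix $Y(z)D^{-1}$ has entries in the valuation ring, and modulo $\mathfrak m$ its $i$th column is minus the $i$th coordinate vector for $i\in Z$. Its reduced determinant is thus a polynomial in $z$ with leading coefficient $\pm\det M_{Z^c,Z^c}$. This is nonzero because $M$ is positive definite.

So, for all but finitely many $z\in\mathbb C$, row $j$ of $Y(z)^{-1}=D^{-1}(Y(z)D^{-1})^{-1}$ has entries in $\mathfrak m$. For these $z$,
$$P(z)\,b_j^{\mathsf T}(zI-S)^{-1}g=P(z)\,[Y(z)^{-1}B^{-1}g]_j\in\mathfrak m .$$
Since $P(S)g=0$, the left side is a polynomial in $z$ with leading coefficient $b_j^{\mathsf T}g$. By interpolation, $b_j^{\mathsf T}g\in\mathfrak m\cap k=\{0\}$. This contradiction proves the claim.

The claim shows that $g\in k^N$ and $P(S)g=0$ imply $Sg\in k^N$. By induction, $S^m\Delta\in k^N$ for all $m$. At almost every point of $\Omega$ the span of these vectors contains some $v_l$ with $l>K$, and $b_j^{\mathsf T}v_l\ne0$ by Lemma 5(c). So for each $j$ some $b_j^{\mathsf T}S^m\Delta$ is nonzero, and the claim gives $w_j\in k$. ∎

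*Proof of Theorem 2.* Restrict to the open set of full measure on which the spectrum is simple and every $H^f$ is invertible. By Fubini's theorem, it suffices to show that the set of $\pi=(w,\theta^1,\dots,\theta^F)$ admitting a nondiscriminable pair $x\ne y$ is null. If it is not, Lemma 2 gives such a pair depending analytically on $\pi$.

Let $\mathbb F_0=\mathbb Q(w,\lambda_2,\dots,\lambda_N)$, which contains the entries of all spectral projectors. By Lemma 5(a),
$$[\mathbb C\mathbb F_0:\mathbb C(w)]=(N-1)!=[\mathbb F_0:\mathbb Q(w)].$$
So $\mathbb F_0$ is linearly disjoint from $\mathbb C(w)$ over $\mathbb Q(w)$, and hence from $\mathbb C$ over $\mathbb Q$.

Let $E$ be the $\mathbb F_0$-span of the entries of $x$ and $y$. Let $B_f$ be the $\mathbb Q$-span of the entries of $H^fx$ and $H^fy$. For both kinds of filters, Lemma 3 applies with $\ell_0\le2N$.

The vector $\Delta^f=\tanh(H^fx)-\tanh(H^fy)$ is nonzero, has entries in $\mathbb C(e^{B_f})$, and satisfies $V_K^{\mathsf T}\Delta^f=0$. Lemma 6 gives
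$$\operatorname{td}(\pi,e^{B_f}/\mathbb C)\le\operatorname{td}(e^{B_f}/\mathbb C)+|\pi|-(K-1).$$
Equivalently,
$$c(B_f)\ge K-1+\big[\dim B_f-\operatorname{td}(e^{B_f}/\mathbb C)\big]. \tag{7}$$
The bracket is a nonnegative integer. If it is positive for every $f$, Lemma 3 yields $FK\le2N$.

Otherwise it vanishes for some filter, which we number first. Write the $2N$ entries of $H^1x$ and $-H^1y$ as $m_l^{\mathsf T}t$, where $t$ is a basis of $B_1$ and the $m_l$ are integer vectors. Since $v_1$ is constant, $\sum_l\tanh(m_l^{\mathsf T}t)=0$. By $(\ast)$ and Lemma 1(a), the nonzero $m_l$ occur in opposite pairs. Hence $\dim B_1\le N$. As $H^1$ is invertible over $\mathbb F_1$, it follows that $\ell_1\le N$. Now (7) and Lemma 3 give $F(K-1)\le N$. Since $K\ge2$, we again have $FK\le2N$.

Both cases contradict $F>2N/K$. ∎

### D. Lower bounds

Powers of vectors are taken entrywise. Fix $p\ge1$. For a matrix $U$ with $n$ rows and $\xi\in\mathbb C^n$, let $J_U(\xi)$ be the vertical stack of the matrices $U^{\mathsf T}\operatorname{diag}(\xi^{2j-1})$, $1\le j\le p$. The equation $J_U(\xi)\mathbf1=0$ says that the first $p$ odd moments $U^{\mathsf T}\xi^{2j-1}$ vanish. In that case $\xi$ and $-\xi$ share their first $2p$ moments, which is the source of the factor of two.

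**Lemma 7.** *Let $R\in\{0,1\}^{N\times n}$ have nonzero columns with disjoint supports, and suppose that the $u_i$ outside these supports span $\mathbb R^K$. Let $U=R^{\mathsf T}V_K$ have rank $\rho\ge1$. Suppose that some real $\xi_0$ satisfies $J_U(\xi_0)\mathbf1=0$ and $\operatorname{rank}J_U(\xi_0)=p\rho$. Then no bank of $F<2p$ flat filters with piecewise smooth $\sigma$ is fully discriminative.*

*Proof.* Replace $U$ by $\rho$ independent columns. Let $a_f$ be the high-frequency gain of $H^f$. Among the open intervals on which the functions $1$, $t$ and all $\sigma(a_ft)$ are smooth, choose one on which their span has least dimension $d+1$. Then $d\le F+1\le2p$.

The Wronskian of a basis is nonzero at some $t_0$, since otherwise the basis would be dependent on a subinterval. The span therefore has a basis $1,g_1,\dots,g_d$ with $g_j(t_0+t)=t^j+O(t^{d+1})$. Consider the system
$$\varepsilon^{-j}U^{\mathsf T}\big[g_j(t_0\mathbf1+\varepsilon\xi)-g_j(t_0\mathbf1+\varepsilon\eta)\big]=0,\qquad1\le j\le d. \tag{8}$$
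It extends smoothly to $\varepsilon=0$, where it reads $U^{\mathsf T}(\xi^j-\eta^j)=0$ and is solved by $(\xi_0,-\xi_0)$.

At that solution, the derivative of the $j$th equation is $jU^{\mathsf T}\operatorname{diag}(\xi_0^{j-1})$, applied to $\dot\xi-\dot\eta$ for odd $j$ and to $\dot\xi+\dot\eta$ for even $j$. Up to scalars, the even blocks are blocks of $J_U(\xi_0)$. So are the odd blocks, after multiplication on the right by $\operatorname{diag}(\xi_0)$. Both stacks thus have full row rank, and the derivative is onto. By the implicit function theorem, (8) has a solution with $\xi\ne\eta$ for small $\varepsilon>0$.

Put $x=R(t_0\mathbf1+\varepsilon\xi)+b$ and $y=R(t_0\mathbf1+\varepsilon\eta)+b$, where $b$ vanishes on the supports of the columns of $R$ and is chosen so that $x\in W$. By (8), $g(x)-g(y)\in W$ for $g(t)=t$ and for each $g(t)=\sigma(a_ft)$. The first of these gives $y\in W$, so that $H^fx=a_fx$ and $H^fy=a_fy$. The others then give $(x,y)\in\mathcal D_\Phi$. ∎

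*Proof of Theorem 3(a).* Let $p=\lfloor N/K\rfloor-2$, which we may assume is positive. Put $n_1=2p+1$ and $n_k=p+1$ for $2\le k\le K-1$. Their sum is $n=pK+K-1$, and $n+K\le N$. Choose $K-1$ disjoint segments of the Hamiltonian path, the $k$th having $n_k+1$ nodes. Let $T_k$ consist of its first $n_k$ nodes, and let $T=\bigcup_kT_k$.

For a matrix $U$ with rows indexed by $T$, define the algebraic cone
$$\Sigma(U)=\{\xi\in\mathbb C^T:\ J_U(\xi)\mathbf1=0,\ \operatorname{rank}J_U(\xi)<pK\}.$$
It depends only on the column span of $U$.

*Step 1: a model matrix.* Let $U=[\mathbf1,\alpha^1,\dots,\alpha^{K-1}]$, with $\alpha^k$ supported on $T_k$. We show that $\dim\Sigma(U)<n-pK$ for almost every complex $\alpha$.

Every $\xi\ne0$ can be written as $Qt$, where $t\in\mathbb C^m$ has distinct nonzero squares and $Q\in\{0,\pm1\}^{n\times m}$ has nonzero columns with disjoint supports. Fix one of the finitely many $Q$. Each column $u$ of $U$ contributes the equations
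$$\sum_{l=1}^m[Q^{\mathsf T}u]_l\,t_l^{2j-1}=0,\qquad1\le j\le p. \tag{9}$$
By the Vandermonde determinant, a solution can exist only if $Q^{\mathsf T}u$ is zero or has more than $p$ nonzero entries.

Let $\mathcal A$ be the set of $k$ such that some column of $Q$ meets $T_k$. For $k\in\mathcal A$ and generic $\alpha$ we have $Q^{\mathsf T}\alpha^k\ne0$. We may thus assume that more than $p$ columns meet $T_k$, and then the equations for $\alpha^k$ are submersive in $\alpha^k$. The equations for $\mathbf1$ do not involve $\alpha$. They are void if $Q^{\mathsf T}\mathbf1=0$, and otherwise they are submersive in $t$ at every solution. By parametric transversality, for almost every $\alpha$ the non-void equations have surjective derivative in $t$ at every solution.

If $Q^{\mathsf T}\mathbf1=0$, each column of $Q$ has at least two nonzero entries. The solution set then has dimension
$$m-p|\mathcal A|\le\sum_{k\in\mathcal A}(n_k/2-p)<1 .$$
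Being invariant under scaling, it is empty.

If $Q^{\mathsf T}\mathbf1\ne0$, the solution set is empty or has dimension
$$m-p|\mathcal A|-p\le\sum_{k\in\mathcal A}(n_k-p)-p\le n-pK .$$
Equality forces $m=n$. In that case $\xi$ has no zero entry and all $pK$ equations are regular, so $\xi\notin\Sigma(U)$. Since $n-pK=K-1>0$, the point $\xi=0$ causes no exception, and the bound follows.

*Step 2: transfer to the Laplacian.* Fix such an $\alpha$. By Step 1 there is a real subspace $L$ of dimension $pK+1$ whose complexification satisfies
$$\Sigma(U)\cap L_{\mathbb C}=\{0\}. \tag{10}$$
By projective elimination, (10) is a Zariski open condition on $U$. It therefore also holds for generic real $\alpha$.

Take such a real $\alpha$, and extend $\alpha^k$ to the last node of its segment so that it has zero sum. Give the $i$th edge of that segment the weight
$$\mu_k\,\frac{\alpha^k_1+\dots+\alpha^k_i}{\alpha^k_i-\alpha^k_{i+1}},$$
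and give all other edges weight zero. Then $S\alpha^k=\mu_k\alpha^k$. For generic $\alpha$, each segment contributes a symmetric tridiagonal block with nonzero off-diagonal entries, and such a block has simple spectrum. For generic nonzero $\mu_k$, each $\mu_k$ is therefore a simple eigenvalue of $S$.

Let $X_0$ be the spectral projector of these $K-1$ eigenvalues. The rows $T$ of $\mathbf1\mathbf1^{\mathsf T}/N+X_0$ have the same column span as the model matrix. So there is a polynomial $\psi$ with $\psi(X_0)\ne0$ such that $\psi(X)\ne0$ implies (10) for the rows $T$ of $\mathbf1\mathbf1^{\mathsf T}/N+X$. By Lemma 5(b), for almost every positive $w$, (10) holds when $U$ consists of the rows $T$ of $V_K$.

*Step 3: a real zero.* For this $U$, the map $\xi\mapsto J_U(\xi)\mathbf1\in\mathbb R^{pK}$ is odd. By the Borsuk–Ulam theorem it has a zero $\xi_0$ on the unit sphere of $L$. By (10), $J_U(\xi_0)$ has rank $pK$. At least $K$ nodes lie outside $T$, and $\gamma=K+1$ by Lemma 5(c). Lemma 7 now applies, with $R$ the inclusion of $T$. ∎

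*Proof of Theorem 3(b).* Let $s=\lfloor2N/(K+1)\rfloor$ and $p=s-3$, which we may assume is positive. Let $R$ be the indicator matrix of $p+1$ disjoint groups of $(K+1)/2$ nodes. At least $K+1$ nodes are left over. Choose $v\in\mathbb R^N$ with positive, rationally independent entries, and put $W_0=v^\perp\cap\operatorname{range}(R)$. A nonzero vector of $W_0$ is nonzero on at least two groups, hence on at least $K+1$ nodes.

We enlarge $W_0$ inside $v^\perp$ to dimension $N-K$, keeping this support property. Suppose that the current space $W'$ has smaller dimension. For each set $T$ of $K$ nodes, $W'+\mathbb R^T$ is a proper subspace of $\mathbb R^N$ not contained in $v^\perp$, so it does not contain $v^\perp$. Adjoin a vector of $v^\perp$ outside all these subspaces.

Call the final space $W$, let $\Pi$ be its orthogonal projector, and put
$$S=I-vv^{\mathsf T}/\|v\|^2+\varepsilon\Pi .$$
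For small $\varepsilon>0$ this is a positive semidefinite matrix with negative off-diagonal entries, and its high-frequency space is $W$. We have $\gamma=K+1$. Since $W\subset v^\perp$ contains no nonzero integer vector, $\mathcal D_\star$ contains only the pairs $(x,x)$.

The column span of $U=R^{\mathsf T}V_K$ is the line through $\alpha=R^{\mathsf T}v\in\mathbb R^{p+1}$, whose entries are rationally independent. The Borsuk–Ulam theorem gives $\xi_0\ne0$ with $J_\alpha(\xi_0)\mathbf1=0$. Write $\xi_0=Qt$ as in (9). All entries of $Q^{\mathsf T}\alpha$ are nonzero, so $m=p+1$. Thus $\xi_0$ has distinct nonzero squares and $J_\alpha(\xi_0)$ has rank $p$. Lemma 7 excludes every $F<2p=2s-6$. ∎

### E. Almost every signal

*Proof of Theorem 4.* By Lemma 1(c), the pairs in $\mathcal D_\Phi$ are those with the same image under
$$\Psi(x)=\big(V_K^{\mathsf T}x,\ V_K^{\mathsf T}\tanh(H^2x),\dots,V_K^{\mathsf T}\tanh(H^Fx)\big).$$
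Let $\operatorname{rk}(T)$ be the rank of $\{u_i\}_{i\in T}$. Edmonds' theorem [15] states that $\chi=\max_{T\ne\emptyset}\lceil|T|/\operatorname{rk}(T)\rceil$.

Suppose that $F<\chi$, and choose $T$ with $|T|>F\operatorname{rk}(T)$. For $\delta$ supported on $T$, consider the conditions
$$V_K^{\mathsf T}\delta=0,\qquad V_K^{\mathsf T}\operatorname{diag}(\tanh'(H^fx))\,\delta=0\quad(2\le f\le F).$$
They amount to at most $F\operatorname{rk}(T)$ linear equations, so they have a nonzero solution. It lies in $W$, where flat filters act as scalars, and hence $D\Psi(x)\delta=0$. Thus $D\Psi$ has rank less than $N$ everywhere. Its rank is maximal on an open set of full measure, and there the constant rank theorem gives fibers of positive dimension.

For the other direction, first take $F=\chi$, and let $H^f=a_fI$ for $f\ge2$, with distinct $a_f>0$. The $i$th column of $D\Psi(x)$ is $g(x_i)\otimes u_i$, where
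$$g(t)=\big(1,\ a_2\tanh'(a_2t),\dots,a_\chi\tanh'(a_\chi t)\big).$$
The components of $g$ are linearly independent, by Lemma 1(a) and their limits at infinity. So the values of $g$ span $\mathbb R^\chi$.

Partition the nodes into independent sets $T_1,\dots,T_\chi$. The exterior product $\bigwedge_i(g_i\otimes u_i)$ is multilinear in $g_1,\dots,g_N\in\mathbb R^\chi$. It is nonzero when $g_i$ is the $f$th coordinate vector for each $i\in T_f$. It is therefore nonzero for some choice $g_i=g(x_i)$. By analyticity, for almost every bank of $\chi$ filters, $D\Psi$ has rank $N$ outside a null set $Z$.

By the area formula, $\Psi(Z)$ has zero $N$-dimensional measure, and consequently $\Psi^{-1}(\Psi(Z))$ is null. For every other $x$, the fiber through $x$ is discrete, hence countable. By Lemma 1(b) and analyticity, almost every additional filter separates $x$ from all $y$ in that fiber with $(x,y)\notin\mathcal D_\star$.

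Finally, almost every $x$ has distinct nonzero values $|x_i|$. Its profiles $r_i=r_i(x)$ are then nonzero and distinct up to sign, so $s_{r_i}(x)$ is the $i$th coordinate vector. Suppose that $(x,y)\in\mathcal D_\star$. The $N$ vectors $s_{r_i}(y)$ are nonzero and have disjoint supports, so each has exactly one nonzero entry. Since $\gamma\ge3$, condition (2) forces $s_{r_i}(y)=s_{r_i}(x)$ for all $i$, and hence $y=x$. Fubini's theorem completes the proof. ∎
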